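# The Label Cost of Perceptron Mistake Bounds on Noisy Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective sampling algorithms of Cesa-Bianchi, Gentile and Zaniboni satisfy, in expectation and on every sequence, first- and second-order Perceptron mistake bounds. We determine how many labels such guarantees cost on a noisy source. By this we mean $T$ i.i.d. examples in a fixed dimension, with a nonsingular second-moment matrix and label noise bounded away from zero. The answer depends on the trials over which the comparator's hinge loss is summed.

Their theorems sum it over *update* trials. Then no algorithm can skip more than $O(T/b)$ labels (first order) or $O((\log T)/b)$ labels (second order), where $b$ is the parameter of the bound. For tuned $b$ these quantities are $O(\sqrt T)$ and $O(\sqrt{T\log T})$, and their algorithms attain both.

If the loss is summed over *mistake* trials, an algorithm that is not told $T$ must query $\Omega(\sqrt T)$ labels in the first-order case and $\Omega(\sqrt{T/\log T})$ in the second-order case. We give two parameter-free algorithms that keep the mistake-trial bounds on all sequences and match these rates on noisy sources.

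## 1 Introduction

This paper is about the number of labels that an on-line linear classifier must see in order to keep its worst-case mistake bound. A selective sampling algorithm, or *sampler*, predicts the label of each incoming instance and chooses whether to query it. It is charged for all of its mistakes, including those it never discovers.

Cesa-Bianchi, Gentile and Zaniboni [1] equipped the Perceptron and the second-order Perceptron [6] with a randomized query rule depending on the margin and on a parameter $b$. They proved that the usual mistake bounds survive in expectation. Their expression for the number of labels depends on the margins met during the run, so it leaves the size of the saving undetermined. They asked for a way of tuning $b$ and for a bound on the number of updates. The journal version [2] adds a self-tuning first-order algorithm.

Explicit label bounds were later obtained under well-specified models of the label noise (e.g., [7, 10, 15]). There the accuracy guarantee also relies on the model. Trade-offs for arbitrary labels appear in label-efficient prediction [8, 14, 16], and [9] gives a lower bound for the Perceptron update on separable data. Closest to our work is that of Castro, Hellström and van Erven [5] on prediction with expert advice. They keep the worst-case regret of exponential weights while using roughly $\sqrt T$ labels when one expert is better than the rest by a fixed gap. We know of no earlier matching bounds on the labels needed, on stochastic data, to keep the worst-case guarantees considered here.

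Our starting point is that a fully supervised Perceptron updates exactly when it errs, while a sampler does not. The classical bounds therefore have two extensions to selective sampling. In one, used in [1], the comparator pays its hinge loss on update trials. In the other it pays on mistake trials. The table gives the smallest expected number of labels, on a fixed noisy source, for a sampler that obeys the given bound on all sequences.

| Hinge loss summed over | First order | Second order |
|---|---|---|
| update trials, $b$ tuned | $T-\Theta(\sqrt T)$ | $T-\Theta(\sqrt{T\log T})$ |
| mistake trials, $T$ unknown | $\Theta(\sqrt T)$ | $\Theta(\sqrt{T/\log T})$ |

The algorithms of [1] attain the first row. Thus their savings are of the best possible order for their theorems, although they query almost every label. For fixed $b$ the second-order algorithm skips only $\Theta(\log T)$ labels, and on fair-coin labels its leading constant is optimal.

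The second row is attained by two new samplers. They combine importance weighting [4, 8] with the idea, used for expert advice in [5, 17], of paying for skipped labels out of the slack in a regret bound. The first-order sampler also has a margin-weighted bound on its number of updates that holds on every sequence.

Both extensions imply a weaker guarantee in which the hinge loss is summed over all trials. Our samplers therefore satisfy that guarantee too, but our lower bounds do not apply to it.

## 2 Preliminaries, notation

Examples are pairs $(x_t,y_t)$ with $x_t\in\mathbb R^n$ and $y_t\in\{-1,+1\}$. As in [1], instances are normalized so that $\|x_t\|=1$. In trial $t$ the sampler sees $x_t$, predicts $\hat y_t$, and chooses $Z_t\in\{0,1\}$. It then sees $y_t$ if and only if $Z_t=1$. Let $M_t$ be the indicator of $\hat y_t\ne y_t$. We write
$$M=\sum_{t=1}^T M_t,\qquad Q=\sum_{t=1}^T Z_t,\qquad K=\sum_{t=1}^T M_tZ_t$$
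for the numbers of mistakes, queries and update trials. Thus $M-K$ counts the undiscovered mistakes.

**The guarantees.** We absorb the margin parameter into the comparator $u$ and set $\ell_t(u)=\max\{0,1-y_tu^\top x_t\}$. With $A_U=I+\sum_t M_tZ_tx_tx_t^\top$, the two theorems of [1] read
$$\mathbb E M\le \Big(1+\frac1{2b}\Big)\mathbb E\sum_t M_tZ_t\ell_t(u)+\frac{(2b+1)^2}{8b}\|u\|^2,\tag{U1}$$
$$\mathbb E M\le \mathbb E\sum_t M_tZ_t\ell_t(u)+\frac b2\,u^\top\mathbb E[A_U]\,u+\frac1{2b}\,\mathbb E\ln\det A_U.\tag{U2}$$
When the hinge loss and $A_U$ grow linearly in $T$, the best $b$ for a fixed $u\ne0$ is of order $\sqrt T$ in (U1) and $\sqrt{(\ln T)/T}$ in (U2). We call values of these orders *tuned*.

With $\bar A=I+\mathbb E\sum_t M_tx_tx_t^\top$, the mistake-trial bounds are
$$\mathbb E M\le \mathbb E\sum_t M_t\ell_t(u)+\|u\|\sqrt{\mathbb E M},\tag{M1}$$
$$\mathbb E M\le \mathbb E\sum_t M_t\ell_t(u)+\sqrt{(u^\top\bar Au)\ln\det\bar A}.\tag{M2}$$
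They result from (U1) and (U2) by deleting the factors $Z_t$ and optimizing over $b$. In (M2) we have also moved the expectation inside $\ln\det$, which can only weaken the requirement. For the deterministic, fully supervised algorithms, (M1) and (M2) are the classical bounds [13, 6].

A sampler *obeys* a bound if the bound holds for every $u$ and every finite sequence, the expectation being over the sampler's randomization. In particular it must hold at all times.

**Sources.** A *source* is a distribution from which examples are drawn i.i.d., independently of the sampler's randomization. On a source, expectations include the draw of the data. We measure non-separability by
$$\kappa=\min_{\|w\|=1}\mathbb E\max\{0,-y\,w^\top x\}.$$
A source is *noisy* if, for some $\eta,\lambda>0$, we have $\eta\le\Pr(y=1\mid x)\le1-\eta$ almost surely and $\mathbb E[xx^\top]\succeq\lambda I$. In that case $\kappa\ge\eta\lambda$. Asymptotic notation refers to $T\to\infty$ with the source fixed.

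**Perceptron-like samplers.** All the specific algorithms below keep a vector $v$, initially $0$, and a matrix $A$, initially $I$. In the first-order case $A$ stays equal to $I$. Given the current instance $x$, put
$$q=v^\top A^{-1}v,\quad \omega=\|A^{-1}v\|,\quad w=A^{-1}v/\omega,\quad c=|w^\top x|,\quad \rho=c\,\omega,\quad h=x^\top A^{-1}x .$$
If $v=0$, let $w$ be a fixed unit vector. A subscript $t$ denotes values in trial $t$, before any update. The prediction is $\mathrm{SGN}(w^\top x)$, so on a source
$$\mathbb E[M_tc_t\mid\text{past}]\ge\kappa.\tag{1}$$

An *update of weight $W$* is made after a discovered mistake. It adds $Wyx$ to $v$ and, in the second-order case, $Wxx^\top$ to $A$. Primes denote updated values. Since $y\,v^\top A^{-1}x=-\rho$, a first-order update gives
$$q'-q=W^2-2W\rho.\tag{2}$$
For a second-order update, the Sherman–Morrison formula gives the weighted form of an identity from [3, 11]:
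$$q'-q=\frac{W^2h-2W\rho-W\rho^2}{1+Wh},\qquad \det A'=(1+Wh)\det A.\tag{3}$$
The algorithms of [1] use $W=1$ and query with probability $b/(b+g)$. In our notation $g=\rho$ in the first-order case and $g=(\rho+\rho^2/2)/(1+h)$ in the second-order case.

We shall use Freedman's inequality [12]. If a martingale $X$ starts at $0$, has increments bounded by $R$, and has total conditional variance at most $V$, then
$$\Pr(|X|\ge z)\le2\exp\big(-z^2/(2V+2Rz/3)\big).$$

## 3 The lower bounds and their proofs

We begin with a simple consequence of the update-trial bounds. It applies to any sampler, whatever its predictions and its query rule.

**Theorem 1** *If a sampler obeys (U1), then $\mathbb E[M-K]\le\mathbb E K/(2b)$ on every sequence. If it obeys (U2), then on every sequence*
$$\mathbb E[M-K]\le\frac{\mathbb E\ln\det A_U}{2b}\le\frac n{2b}\ln\Big(1+\frac Tn\Big).$$
*On a noisy source, the expected number $\mathbb E[T-Q]$ of skipped labels is at most $T/(2b\eta)$ in the first case and $\frac{n}{2b\eta}\ln(1+T/n)$ in the second.*

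*Proof.* Take $u=0$, for which $\ell_t(u)=1$. This gives both bounds on $\mathbb E[M-K]$, the determinant being estimated through $\operatorname{tr}A_U\le n+T$.

On a noisy source, condition on the past and on $x_t,\hat y_t,Z_t$. A mistake then has probability between $\eta$ and $1-\eta$. Hence
$$\eta\,\mathbb E[T-Q]\le\mathbb E[M-K]\le(1-\eta)\,\mathbb E[T-Q],\tag{4}$$
and averaging the bounds over sequences finishes the proof. $\square$

In particular, under (U2) with fixed $b$ and $n$, the expected number of updates is within $O(\log T)$ of the expected number of mistakes on every sequence.

Next we show that the algorithms of [1] attain the limits of Theorem 1. We also show that, for these algorithms, non-separability restricts the saving even without label noise.

**Theorem 2** *On a source with $\kappa>0$, both algorithms of [1] satisfy $\mathbb E[T-Q]\le(2/\kappa^2)\,\mathbb E[M-K]$. If the source is noisy, the following also hold.*

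*(a) The first-order algorithm with $b=b(T)\to\infty$ has $\mathbb E[M-K]\ge(1-o(1))\,\eta T/(4b)$.*

*(b) The second-order algorithm with $T^{-1/2}\le b=O(1)$ has $\mathbb E[M-K]\ge(1-o(1))\,\frac n{2b}\ln(bT)$.*

*Proof.* Let $\bar g_t=\omega_t$ in the first-order case and $\bar g_t=\omega_t+\omega_t^2/2$ in the second-order case. Put $p_t=\bar g_t/(b+\bar g_t)$, which is determined by the past. Since $c_t,h_t\le1$, we have $c_t^2\bar g_t/2\le g_t\le\bar g_t$. By concavity, the skipping probability $g_t/(b+g_t)$ lies between $c_t^2p_t/2$ and $p_t$. By (1) and Jensen's inequality, $\mathbb E[M_tc_t^2\mid\text{past}]\ge\kappa^2$. Therefore
$$\mathbb E[T-Q]\le\sum_t\mathbb E p_t\le\frac2{\kappa^2}\,\mathbb E[M-K],\tag{5}$$
which is the first claim.

Let $d_t=1$ in the first-order case and $d_t=h_t/(1+h_t)$ in the second-order case. By (2) and (3), each update changes $q$ by $d_t-2g_t$. The query rule gives $\mathbb E[M_tZ_tg_t]=b\,\mathbb E[M_t(1-Z_t)]$. Thus, for every $\tau\le T$,
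$$2b\,\mathbb E[M-K]\ \ge\ 2b\,\mathbb E\sum_{t<\tau}M_t(1-Z_t)\ =\ \mathbb E\sum_{t<\tau}M_tZ_td_t-\mathbb E q_\tau.\tag{6}$$
We choose $\tau$ so that the last term is negligible. By (5), some $\tau\in(T/2,T]$ has $\mathbb E p_\tau\le4\,\mathbb E[M-K]/(\kappa^2T)$. For this $\tau$ and any $R>0$, Markov's inequality gives
$$\Pr(\omega_\tau>R)\le\Big(1+\frac bR\Big)\frac{4\,\mathbb E[M-K]}{\kappa^2T}.\tag{7}$$

(a) Take $R=T^{1/3}$. By Theorem 1 the right side of (7) is $O(1/b+1/R)=o(1)$. As $q_\tau=\omega_\tau^2\le T$, we get $\mathbb E q_\tau=o(T)$. Theorem 1, applied to the first $\tau-1$ trials, also gives
$$\mathbb E\sum_{t<\tau}M_tZ_t\ge\frac{\eta(\tau-1)}{1+1/(2b)}.$$
Substituting in (6) proves (a).

(b) Take $R=T^{-1/2}$. By Theorem 1 the right side of (7) is $O((\ln T)/\sqrt T)$. We have $q_\tau\le T\omega_\tau^2$. Since $d_t\le\ln(1+h_t)$, we also have $q_\tau\le\ln\det A_\tau\le n\ln T$. Hence $\mathbb E q_\tau\le1+o(1)$.

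It remains to estimate the sum in (6). Put $t_1=\lceil(\ln T)^3/b\rceil$. We have $\mathbb E[M_sx_sx_s^\top\mid\text{past}]\succeq\eta\lambda I$. Apply Freedman's inequality to each matrix entry and take a union bound over $t$. With probability $1-o(1)$,
$$\sum_{s<t}M_sx_sx_s^\top\succeq\tfrac12\eta\lambda t\,I\qquad\text{for all }t\ge t_1.$$
By Theorem 1 and Markov's inequality, $M-K\le(\ln T)^2/b=o(t_1)$ with probability $1-o(1)$.

When both events occur and $T$ is large, $A_t\succeq\frac14\eta\lambda t\,I$ for $t_1\le t\le T$. Then $h_t=o(1)$ uniformly in this range, and
$$\sum_{t<\tau}M_tZ_td_t\ge(1-o(1))\ln\frac{\det A_\tau}{\det A_{t_1}}\ge(1-o(1))\,n\ln\frac{\eta\lambda\tau}{4t_1}=(1-o(1))\,n\ln(bT).$$
The sum is always nonnegative, so (b) follows from (6). $\square$

**Remark 1** *Since $T-Q\ge M-K$, Theorems 1 and 2 give the first row of the table. For fixed $b$ and fair-coin labels ($\eta=1/2$), they combine with (4) to show that the second-order algorithm skips $(1+o(1))(n/b)\ln T$ labels in expectation. No sampler obeying (U2) has a larger leading constant. None of this conflicts with the savings on text data reported in [1], because the bound is informative only when $T$ is large compared with $n/(b\eta)$.*

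We now turn to the mistake-trial bounds. Here the lower bound holds on *every* sequence. As is usual in label-efficient lower bounds (e.g., [14]), we alter labels that the sampler is unlikely to inspect.

**Theorem 3** *(a) Let a sampler obey (M1). On every sequence of $T$ examples in $\mathbb R^n$,*
$$\mathbb E Q\ge\tfrac12\lfloor T/L\rfloor,\qquad\text{where }L=\big\lceil7\sqrt{n\,\mathbb E M}+48n\big\rceil.$$

*(b) If a sampler obeys (M2), the same holds with $L=\big\lceil7n\sqrt{(1+T)\ln(1+T)}\,\big\rceil$.*

*(c) If a sampler obeys (M1), $n\ge2$, and $3$ divides $T$, then on some sequence both $\mathbb E M\ge T/6$ and $\mathbb E Q\ge T/6$.*

*Proof.* Associate with each fixed sequence the vector $\mu=\mathbb E\sum_tM_ty_tx_t$. For a unit vector $u$ we have $\ell_t(u)=1-y_tu^\top x_t$. On sequences of length at most $T$, the bounds (M1) and (M2) therefore imply, respectively,
$$\|\mu\|\le\sqrt{\mathbb E M},\qquad\qquad\|\mu\|\le\sqrt{n(1+T)\ln(1+T)}.\tag{8}$$

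For (a) and (b), consider a window $J$ of $L$ consecutive trials of the given sequence. Let $\pi$ be the probability that no label in $J$ is queried. It suffices to prove $\pi\le1/2$ and then sum over disjoint windows.

If $u$ is uniform on $\{\pm n^{-1/2}\}^n$, then $u^\top x_t$ has second moment $1/n$ and fourth moment at most $3/n^2$. Hölder's inequality gives $\mathbb E|u^\top x_t|\ge1/\sqrt{3n}$. We may thus fix a unit vector $u$ with
$$\sum_{t\in J}|u^\top x_t|\ge L/\sqrt{3n}.$$

Form two sequences $S^+$ and $S^-$ by stopping at the end of $J$ and replacing the labels in $J$ by $\pm\mathrm{SGN}(u^\top x_t)$. Run the sampler with the same random choices on these two sequences and on the original one. The runs coincide until the first query in $J$. With probability $\pi$ there is no such query. In that case every trial of $J$ is a mistake on exactly one of $S^+$ and $S^-$. The contributions of the trials before $J$ cancel, so
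$$u^\top(\mu^+-\mu^-)=\sum_{t\in J}\big(\mathbb E M_t^++\mathbb E M_t^-\big)|u^\top x_t|\ge\frac{\pi L}{\sqrt{3n}}.$$

In case (a), let $m$ be the expected number of mistakes on the original sequence. On each of $S^\pm$ it is at most $m+L$, so (8) gives $\pi\le2\sqrt{3n(m+L)}/L$. This is at most $1/2$ because $L(L-48n)\ge49nm$. In case (b), (8) gives $\pi\le2\sqrt3/7<1/2$.

For (c), build the sequence from $T/3$ blocks, each made of three copies of one example. In block $j$ choose the instance orthogonal to the vector $\mu$ of the sequence built so far. Let $\pi_j$ be the probability of no query in this block, which does not depend on its label.

The first prediction in the block is the same for both labels. If there is no query, so are the other two. We can therefore choose the label so that the expected number $m_j$ of mistakes in the block is at least $\frac12+\pi_j$. In particular $\mathbb E M\ge T/6$.

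By orthogonality and (8), $\sum_jm_j^2=\|\mu\|^2\le\sum_jm_j$. The Cauchy–Schwarz inequality then yields $\sum_jm_j\le T/3$. Hence $\sum_j\pi_j\le T/6$, and $\mathbb E Q\ge\sum_j(1-\pi_j)\ge T/6$. $\square$

For fixed $n$, parts (a) and (b) give $\Omega(\sqrt T)$ and $\Omega(\sqrt{T/\log T})$ labels. Part (c) shows that a large number of mistakes is not by itself enough to make a sublinear label count possible under (M1).

## 4 The algorithms and their analysis

Our first-order sampler appears in Figure 1. It queries with probability $1/W$ and gives weight $W$ to an update. Consequently $N-1$ is an unbiased estimate of the number of mistakes.

The classical Perceptron proof rests on the inequality $\|v\|^2\le N-1$. The sampler measures the slack $G$ in this inequality and queries less often when the slack is large. Heavy updates consume slack, while mistakes at a large margin restore it.

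---
**ALGORITHM** Weighted first-order sampler

**Initialization:** $v=0$; $N=1$.

**For** $t=1,2,\dots$ **do**:
1. set $G=N-1-\|v\|^2$ and $W=1+G/(2\sqrt N)$;
2. receive $x_t$ and predict $\hat y_t=\mathrm{SGN}(w^\top x_t)$;
3. query $y_t$ with probability $1/W$;
4. **if** $y_t$ was queried and $\hat y_t\neq y_t$ **then** $v\leftarrow v+Wy_tx_t$, $N\leftarrow N+W$.

---
Figure 1: The first-order sampler. Here $w$ is the direction of $v$, as in Section 2.

Both analyses use the elementary inequality
$$\ln(1-\alpha+\beta)\ge\ln(1-\alpha)+\ln(1+\beta)\ge\beta/2-2\alpha\qquad(0\le\alpha\le\tfrac12,\ 0\le\beta\le1).\tag{9}$$

**Theorem 4** *The sampler in Figure 1 obeys (M1). On every sequence its updates satisfy*
$$\mathbb E\sum_tM_tZ_t\,|w_t^\top x_t|\le14\sqrt{\mathbb E M}.\tag{10}$$
*On a source with $\kappa>0$ it has $\mathbb E K\le\mathbb E Q\le14\sqrt{\mathbb E M}/\kappa\le14\sqrt T/\kappa$.*

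*Proof.* We first show by induction that $G\ge0$. Initially $G=0$. If $0\le G\le N-1$, then
$$1\le W\le1+\frac{N-1}{2\sqrt N}\le\sqrt N.$$
Put $\alpha=W/(2\sqrt N)\le1/2$. By (2), an update gives
$$G'=G-W(W-1)+2W\rho=(1-\alpha)G+2W\rho\ge0.\tag{11}$$

Since $\mathbb E[W_tZ_tM_t]=\mathbb E M_t$, the final values of $v$ and $N$ satisfy $\mathbb E v=\mathbb E\sum_tM_ty_tx_t$ and $\mathbb E[N-1]=\mathbb E M$. Using $\ell_t(u)\ge1-y_tu^\top x_t$, we get
$$\mathbb E M-\mathbb E\sum_tM_t\ell_t(u)\le\mathbb E[u^\top v]\le\|u\|\,\mathbb E\sqrt{N-1}\le\|u\|\sqrt{\mathbb E M}.$$
This is (M1).

To prove (10) we follow the logarithm of $H=1+G=N-q$. We have $W\ge H/(2\sqrt N)$, which has two consequences:
$$H/N\le4\alpha,\qquad\qquad 2W\rho\ge Hc\sqrt{q/N}\ge Hcq/N.$$
Set $\beta=cq/N\in[0,1]$, so that $\beta=c(1-H/N)\ge c-4\alpha$. By (11), $H'/H\ge1-\alpha+\beta$. Then (9) gives
$$\ln(H'/H)\ge c/2-4\alpha.$$
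Since $N'=N+W\le2N$, we have
$$4\alpha=\frac{2W}{\sqrt N}\le2(1+\sqrt2)\big(\sqrt{N'}-\sqrt N\big)\le5\big(\sqrt{N'}-\sqrt N\big).$$
Sum over the updates, noting that $H$ starts at $1$ and never exceeds $N$. In terms of the final value of $N$,
$$\sum_tM_tZ_tc_t\le2\ln N+10(\sqrt N-1)\le14(\sqrt N-1)\le14\sqrt{N-1}.$$
Taking expectations proves (10), both on a fixed sequence and on a source.

Finally, $W_t$ is chosen before $x_t$ is seen. On a source, (1) therefore gives
$$\mathbb E[M_tZ_tc_t\mid\text{past}]\ge\kappa/W_t=\kappa\,\mathbb E[Z_t\mid\text{past}].$$
Summing and applying (10) proves the last claim. $\square$

The second-order sampler, shown in Figure 2, measures the slack in the inequality $q\le\ln\det A$. The cap $t^{2/3}$ on its weights serves only to keep $A$ concentrated.

---
**ALGORITHM** Weighted second-order sampler

**Initialization:** $v=0$; $A=I$.

**For** $t=1,2,\dots$ **do**:
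1. let $a$ be the smallest eigenvalue of $A$, and set
$$N=1+\ln\det A,\qquad G=N-1-v^\top A^{-1}v,\qquad W=\min\Big\{t^{2/3},\ 1+\frac G2\sqrt{\frac aN}\Big\};$$
2. receive $x_t$ and predict $\hat y_t=\mathrm{SGN}(w^\top x_t)$;
3. query $y_t$ with probability $1/W$;
4. **if** $y_t$ was queried and $\hat y_t\neq y_t$ **then** $v\leftarrow v+Wy_tx_t$, $A\leftarrow A+Wx_tx_t^\top$.

---
Figure 2: The second-order sampler. Here $w$ is the direction of $A^{-1}v$.

**Theorem 5** *The sampler in Figure 2 obeys (M2). On every noisy source it has $\mathbb E K\le\mathbb E Q=O(\sqrt{T/\ln T})$, with a constant depending only on $n$, $\eta$ and $\lambda$.*

*Proof.* Again we show that $G\ge0$ throughout. If $0\le G\le N-1$, then, because $a\ge1$,
$$1\le W\le1+\frac G2\sqrt{\frac aN}\le\sqrt{aN}.\tag{12}$$
Put $\alpha=W/(2\sqrt{aN})\le1/2$. Since $h\le1/a$, we have $W(W-1)h\le\alpha G$. By (3) and the inequality $\ln(1+z)\ge z/(1+z)$, an update gives
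$$G'\ge G+\frac{2W\rho-W(W-1)h}{1+Wh}\ge(1-\alpha)G+\frac{2W\rho}{1+Wh}\ge0.\tag{13}$$

It follows that the final state satisfies
$$u^\top v\le\sqrt{(u^\top Au)\,q}\le\sqrt{(u^\top Au)\ln\det A}.$$
As before, $\mathbb E v=\mathbb E\sum_tM_ty_tx_t$, and likewise $\mathbb E A=\bar A$. The Cauchy–Schwarz inequality and the concavity of $\ln\det$ now give (M2).

Fix a noisy source. Call trial $t$ *regular* if $t\ge t_0$ and
$$\tfrac12\eta\lambda t\,I\preceq A_t\preceq2t\,I,$$
where $t_0$ is a constant chosen below. Regularity is determined by the past.

The increment $W_sZ_sM_sx_sx_s^\top$ of $A$ has conditional mean between $\eta\lambda I$ and $I$. For $s<t$, each of its entries is bounded by $t^{2/3}$ and has conditional second moment at most $W_s\le t^{2/3}$. Apply Freedman's inequality to each entry, with deviation $\eta\lambda t/(4n)$. For large $t$, trial $t$ is irregular with probability $\exp(-\Omega(t^{1/3}))$. The expected number of irregular trials is therefore $O(1)$.

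In a regular trial, $a=\Theta(t)$ and $N=\Theta(\ln t)$. By (12) we can choose $t_0$ so that in all regular trials the cap on $W$ is inactive, $Wh\le\sqrt{N/a}\le1$, and $N\ge2$.

For the analysis set $H=G+1/T$, and consider an update in a regular trial $t\le T$. Since $a\le2T$ and the cap is inactive,
$$W\ge\frac H2\sqrt{\frac aN},\qquad\text{and hence}\qquad\frac qN=1-\frac1N-\frac GN\ge\frac12-4\alpha.$$
Also $q\le2t\,\omega^2$, so $\rho\ge c\sqrt{q/(2t)}$. Writing $\theta=\sqrt{\eta\lambda}/4$, we obtain
$$\frac{2W\rho}{1+Wh}\ge W\rho\ge H\theta c\sqrt{q/N}\ge H\beta,\qquad\text{where }\beta=\frac{\theta cq}N\ge\frac{\theta c}2-4\alpha.$$
As $\beta\in[0,1]$, (13) and (9) give
$$\ln(H'/H)\ge\theta c/4-4\alpha.$$
For an update in an irregular trial, (13) still gives $\ln(H'/H)\ge-\ln2$.

The total increase of $\ln H$ is at most $\ln(1+T\ln\det A)$, with $A$ the final matrix. Its expectation is $O(\ln T)$ by Jensen's inequality. Summing over all updates therefore yields
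$$\frac\theta4\,\mathbb E\sum_{t\text{ regular}}M_tZ_tc_t\le O(\ln T)+4\,\mathbb E\sum_{t\text{ regular}}Z_t\alpha_t.$$
By (1), the left side is at least $\theta\kappa/4$ times the expected number of queries in regular trials. On the right side, in a regular trial,
$$\mathbb E[Z_t\alpha_t\mid\text{past}]=\frac1{2\sqrt{a_tN_t}}=O\Big(\frac1{\sqrt{t\ln t}}\Big).$$
These terms sum to $O(\sqrt{T/\ln T})$. The irregular trials add $O(1)$ queries in expectation. $\square$

Theorems 3, 4 and 5 establish the second row of the table. On a noisy source $\eta\,\mathbb E Q\le\mathbb E K\le\mathbb E Q$, so the same rates are optimal for the number of update trials.

**Remark 2** *The label bound of Theorem 4 can also be tight in the noise rate. Take $n=1$, $x\equiv1$ and $\Pr(y=-1)=\eta\le1/2$, so that $\kappa=\eta$. For any sampler obeying (M1), the choice $u=1$ gives $\mathbb E M\le4\eta T+1$. Theorem 3(a), averaged over sequences by Jensen's inequality, then forces $\Omega(\sqrt{T/\eta})$ labels once $\eta T$ exceeds an absolute constant. Theorem 4 matches this up to an absolute constant factor.*

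**Remark 3** *The proof of (M1) works for any weights $W\ge1$ with $W(W-1)\le G+2W\rho$, even if they depend on the current instance. One such choice is $W=1+2\rho$, which gives exactly the first-order query rule of [1] at $b=1/2$. Weighting the updates thus lets that rule obey (M1) with no tuning. The resulting update is the reflection step of [9] followed by a Perceptron step. Our label bound is proved only for the weights of Figure 1.*

## 5 Conclusions and open problems

We have found the order in $T$ of the number of labels that four worst-case guarantees require on a fixed noisy source. With the update-trial bounds of [1] and tuned $b$, the fraction of skipped labels must vanish, and the algorithms of [1] already skip the optimal order. With the mistake-trial bounds, $\Theta(\sqrt T)$ and $\Theta(\sqrt{T/\log T})$ labels are necessary and sufficient, and no parameter has to be tuned.

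Three questions remain.

1. The constants in our upper and lower bounds do not match as functions of $n$. What is the correct dependence on the dimension?
2. The sampler of Figure 1 can be run with a kernel, and both (M1) and (10) continue to hold. However, $\kappa=0$ in infinite dimension. Which label rate corresponds to a given kernel spectrum?
3. Can the rate of Theorem 5 be achieved with the expectation in (M2) outside the log-determinant? The lower bound of Theorem 3 already applies to that stronger requirement.
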